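# A Second Moment Theorem for Direct Inference on Conditional Quantiles from Dependent Data with Smooth Conditional Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Liu (2012) obtain confidence intervals for a conditional quantile by evaluating an estimated quantile function at two shifted levels. With dependent data, their argument needs a central limit theorem to be supplied for each data structure. We show that second moments can take its place. Our main assumption is that each observation has a conditional density, given the rest of the sample, that is Hölder smooth of order $s$ in the covariate. No ordering, mixing condition or martingale structure is assumed.

For a nondegenerate design and a sufficiently small bandwidth $h$, the kernel statistic behind the interval is asymptotically a standard normal variable plus an independent shift. Dependence therefore cannot make the interval asymptotically conservative, and conditions on pairs of observations make it asymptotically exact. A second moment bound also gives asymptotically exact uniform bands.

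The bandwidth restrictions are sharp. For pairwise independent data with $d$ covariates, and apart from the usual conditions on bias and local sample size, intervals require $nh^{d+2s}\to0$, while the threshold for bands is $h=n^{-1/(d+s)}$. Applications include spatial and network regressions whose errors are restricted only through marginals and sign covariances, and cointegrating regressions with endogenous, serially correlated Gaussian errors.

*Keywords:* Confidence Band; Convolution Theorem; Cross-Sectional Dependence; Pairwise Independence; Whitening by Windowing

*JEL Codes:* C12; C14; C21; C22

## 1 Introduction

Thompson (1936) observed that two order statistics form a confidence interval for a quantile without any estimate of a density. Zhou and Portnoy (1996) carried this direct approach to linear quantile regression, and Fan and Liu (2012, published 2016) to nonparametric and semiparametric models. For random samples, its accuracy has since been studied by Goldman and Kaplan (2017) and by Bugni, Canay, and Kim (2026).

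Fan and Liu intend the method for any data structure. Their generic theorem, however, takes convergence of the quantile process to a Gaussian limit as an assumption. Limit theorems for kernel estimators have been proved one structure at a time:

- mixing time series (Robinson, 1983) and linear processes (Wu and Mielniczuk, 2002);
- null recurrent chains (Karlsen and Tjøstheim, 2001) and integrated regressors (Wang and Phillips, 2009a,b);
- spatial data (Hallin, Lu, and Yu, 2009; Robinson, 2011; Jenish, 2012).

Uniform bands in the tradition of Bickel and Rosenblatt (1973) are harder. Zhao and Wu (2008) and Liu and Wu (2010) obtain them for stationary causal processes. For structural cointegrating regression, Duffy (2017) gives uniform rates of convergence.

These arguments typically have two parts. A calculation with pairs of observations shows that the variance is the same as for a random sample, which Hart (1996) calls whitening by windowing. A longer argument then uses the particular dependence structure to prove normality. The second part cannot be omitted in general, since the central limit theorem can fail even when any fixed number of the observations are independent (Janson, 1988; Bradley and Pruss, 2009).

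This paper shows that the second part can be omitted if each observation has a smooth density given the others. This condition does not require dependence to decay. It allows common shocks, unit roots and Gibbs fields with strong interactions. Under it, with a nondegenerate design and suitably small bandwidths, we make three contributions.

First, we prove a convolution theorem. The statistic behind the direct interval is asymptotically $G+\Gamma$, with $G$ standard normal and independent of $\Gamma$. A correct variance forces $\Gamma=0$, so the calculation with pairs already implies normality and correct coverage (Theorem 2.1).

Second, we show that a second moment bound gives asymptotically exact uniform bands (Theorem 2.2). The critical value does not depend on the law of the data.

Third, we show that the two bandwidth thresholds, which differ, are sharp even for pairwise independent data (Theorems 3.1 and 3.2). For $2\le s\le4$ this also identifies the optimal width of any honest band over a smooth pairwise independent class. It is $n^{-s/(2s+2d)}$, up to an arbitrarily small power of $n$.

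Several ingredients come from earlier work. Wu and Mielniczuk (2002) split a kernel sum into a martingale and a smooth remainder, using densities given the past. Jensen and Künsch (1994) and Comets and Janžura (1998) prove central limit theorems without mixing for conditionally centered fields with local interactions. They use the version of Stein's method in Bolthausen (1982), as we do. Song (2016) and Leung (2022) obtain normality under weak restrictions on dependence by artificial resampling, whereas here the covariates supply the randomness, in the spirit of Lee (2008). Our Gaussian comparison follows Chernozhukov, Chetverikov, and Kato (2013, 2017). Conditioning on a small random subsample is borrowed from pinning arguments such as that of Montanari (2008). To our knowledge, the convolution theorem, its second moment consequences and the two thresholds are new.

Our assumptions neither imply nor follow from mixing. They require the covariate to have a density. We treat the Nadaraya–Watson version of the direct interval with a deterministic bandwidth, and not the rank-based version.

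Section 2 presents the interval and the band, and Section 3 the sharpness results. Section 4 states the underlying limit theorem and gives applications. Section 5 concludes. Proofs are in the Appendices.

## 2 Nonparametric Quantile Regression with Dependent Data

Let $W_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$. Fix $p\in(0,1)$ and write
$$Y_i=\xi(X_i)+U_i,\qquad \varepsilon_i=1\{U_i\le0\}-p .$$
The joint law and the curve $\xi$ may change with $n$. In the usual model $E[\varepsilon_i|X_i]=0$. We do not impose this, since it fails in Example 4.2. The second moment conditions below are what tie $\xi$ to the data.

We study $\xi$ on a fixed compact subset $\mathcal J$ of a bounded open convex set $\mathcal U$. For a bandwidth $h=h_n$, let $K_i(x)=K((X_i-x)/h)$ and
$$\widehat F(y|x)=\frac{\sum_iK_i(x)1\{Y_i\le y\}}{\sum_iK_i(x)},\qquad \widehat\sigma(x)=\frac{\sqrt{p(1-p)\sum_iK_i(x)^2}}{\sum_iK_i(x)} .$$
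With $\widehat F^{-1}(\tau|x)=\inf\{y:\widehat F(y|x)\ge\tau\}$, the direct interval with critical value $c$ is
$$C(x,c)=\Big[\widehat F^{-1}\big(p-c\widehat\sigma(x)\,|\,x\big),\ \widehat F^{-1}\big(p+c\widehat\sigma(x)\,|\,x\big)\Big).\tag{1}$$
It contains $\xi(x)$ if and only if $-c\le T(x)<c$, where
$$T(x)=\frac{\sum_iK_i(x)\,[1\{Y_i\le\xi(x)\}-p]}{\sqrt{p(1-p)\sum_iK_i(x)^2}} .\tag{2}$$
If all weights vanish, set $C=\mathbb R$ and $T=0$.

Throughout, $M$ is a constant free of $n$ whose value may change. The Hölder norm of order $s>0$ on $\mathcal U$ is $\|\cdot\|_{(s)}$. It bounds the derivatives of orders below $s$ and the Hölder constants of the highest of them, so order one means Lipschitz.

Let $\nu=\nu_n\to\infty$ be the order of the number of covariates in $\mathcal U$, and put
$$k=\nu h^d .$$
Typically $\nu=n$, while $\nu=\sqrt n$ for a random walk. The interval (1) does not use $\nu$.

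To allow exact overlaps such as $Y_t=X_{t+1}$, each observation may have a few exceptional neighbors. Let $\sim$ be an undirected graph on $\{1,\dots,n\}$ with degree at most $M$, and set
$$N_i=\{i\}\cup\{j:j\sim i\},\qquad\mathcal F_i=\sigma(W_l:l\notin N_i),\qquad\mathcal F_{ij}=\sigma(W_l:l\notin N_i\cup N_j).$$
Non-neighbors are not assumed to be independent. In the leading case the graph is empty and $\mathcal F_i$ is generated by all other observations.

### 2.1 The Confidence Interval

**Assumption (K).** $K$ is an even, Lipschitz probability density supported in the unit ball.

**Assumption (S).** (i) On $\mathcal U$, $\Pr(X_i\in dx,\,U_i\le u\,|\,\mathcal F_i)=F_i(x,u)\,dx$, where
$$\|F_i(\cdot,0)\|_{(s)}+\|F_i(\cdot,\infty)\|_{(s)}\le L_i,\qquad\sum_iEL_i\le M\nu .$$
(ii) For $i\sim j$ and $x,x'\in\mathcal J$,
$$\Pr(|X_i-x|\le h,\ |X_j-x'|\le h\,|\,\mathcal F_{ij})\le L_{ij}h^{d+1},\qquad\sum_{i\sim j}EL_{ij}\le M\nu .$$

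**Assumption (X).** $\inf_{x\in\mathcal J}k^{-1}\sum_iK_i(x)^2$ is bounded away from zero in probability.

**Assumption (B).** For some fixed $t_0>0$, one of the following holds.

(B1) $\|\xi\|_{(1)}\le M$, and $\sum_iE\sup_{x\in\mathcal U}[F_i(x,t)-F_i(x,-t)]\le M\nu t$ for $0<t\le t_0$. In this case put $r=1$.

(B2) $\|\xi\|_{(2)}\le M$, and on $\mathcal U\times[-t_0,t_0]$ the derivative $g_i=\partial F_i/\partial u$ exists, is bounded by $L_i$, and is Lipschitz with constant $L_i$. In this case put $r=2$.

**Assumption (C).** For some $\lambda=\lambda_n\ge0$ and all bounded Borel $g$ vanishing outside $\mathcal U$,
$$E\Big(\sum_i\varepsilon_ig(X_i)\Big)^2\le M\nu\Big[\int g^2+\lambda\Big(\int|g|\Big)^2\Big].$$

For a random sample from the usual model, (S) says only that the covariate density is smooth. Part (ii) is void for the empty graph. Assumption (X) permits a random limiting design, and Lemma A.2 derives it from a law of large numbers.

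Assumption (B) controls the smoothing bias. If $\xi$ is constant on $\mathcal U$, the coverage results hold without (B) and without the conditions on $kh^{2r}$.

Assumption (C) involves only the laws of pairs. One can read $\lambda$ as the number of observations effectively correlated with a given one. Under (S), pairwise independent data with $E[\varepsilon_i|X_i]=0$ satisfy it with $\lambda=0$.

Let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function and $0<\alpha<1$.

**THEOREM 2.1** *Let $\mathcal J=\{x_0\}$. Suppose (K), (S), (X) and (B) hold, $k\to\infty$, $kh^{2s}\to0$ and $kh^{2r}\to0$.*

*(i) There are random variables $\Gamma_n$, not depending on $\alpha$, such that*
$$\Pr\big(\xi(x_0)\in C(x_0,z)\big)=E\big[\Phi(z-\Gamma_n)-\Phi(-z-\Gamma_n)\big]+o(1).$$
*Hence the coverage is at most $1-\alpha+o(1)$. It tends to $1-\alpha$ if and only if $T(x_0)\Rightarrow N(0,1)$.*

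*(ii) The coverage tends to $1-\alpha$ if, with $K_i=K_i(x_0)$,*
$$\sum_{i\ne j}E[K_iK_j]=O(k^2)\qquad\text{and}\qquad\limsup_n\frac1k\sum_{i\ne j}E[K_iK_j\varepsilon_i\varepsilon_j]\le0 .\tag{3}$$

*(iii) The coverage also tends to $1-\alpha$ if (C) holds and $\lambda h^d\to0$.*

Part (i) uses no weak dependence condition. Condition (3) is the usual whitening by windowing calculation, made only for the kernel and bandwidth actually used.

### 2.2 The Confidence Band

Let $\kappa=\int K^2$, and let $G_h$ be the continuous centered Gaussian field with covariance
$$\rho(x,x')=\kappa^{-1}\int K(u)\,K\big(u+(x-x')/h\big)\,du .$$
Let $c_h$ be the $1-\alpha$ quantile of $\sup_{\mathcal J}|G_h|$. It depends only on $K$, $h$, $\mathcal J$ and $\alpha$. We call a sequence *polynomially small* if it is $O(\nu^{-c})$ for some $c>0$.

**Assumption (H).** The sequences $1/k$, $kh^{2r}$, $kh^s$ and $\lambda h^dk^{d/(2s)}$ are polynomially small.

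When $\lambda$ is bounded, the last requirement follows from the others.

**THEOREM 2.2** *Under (K), (S), (X), (B), (C) and (H),*
$$\Pr\big(\xi(x)\in C(x,c_h)\text{ for all }x\in\mathcal J\big)\to1-\alpha .$$
*Suppose in addition that (B2) holds and that, for a constant $c_0>0$,*
$$g_i(x,u)\ge c_0F_i(x,\infty)\quad\text{on }\mathcal U\times[-t_0,t_0].\tag{4}$$
*Then the maximal width of the band is $O_p(\sqrt{\log\nu/k})$.*

## 3 Sharpness of the Bandwidth Conditions

The interval needs $kh^{2s}$ to be small, and the band needs $kh^s$ to be small. We now show that neither exponent can be improved.

In this section (K) holds, $\mathcal U=(0,1)^d$, $\nu=n$, and the graph is empty. Let $P_0$ be the uniform law on $\mathcal U\times(-p,1-p)$. Its quantile curve is $\xi=0$, so there is no smoothing bias.

**THEOREM 3.1** *Let $\mathcal J=\{x_0\}$, $h\to0$ and $\liminf nh^{d+2s}>0$. Fix $\alpha$ and an integer $q\ge2$. There is an array satisfying (S) and (X), in which any $q$ observations are independent with law $P_0$, such that the coverage of $C(x_0,z)$ converges to a limit below $1-\alpha$.*

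For the next result, let $\mathcal P_n$ be the class of laws with the following properties:

- the observations are identically distributed and pairwise independent;
- $X_i$ is uniform on $\mathcal U$ and $E[\varepsilon_i|X_i]=0$;
- (S), (B2) and (4) hold with $L_i=M$.

Here $M$ is a sufficiently large constant, and $c_0,t_0$ are sufficiently small constants.

**THEOREM 3.2** *Let $\mathcal J$ have nonempty interior.*

*(i) Let $h=n^{-\delta}$ with $0<\delta<1/(d+s)$. There is a pairwise independent array with marginals $P_0$, satisfying (S) and (X), for which the simultaneous coverage of $C(\cdot,c_h)$ tends to zero.*

*(ii) Let $s\ge2$ and $\alpha<1/2$. Consider any band on $\mathcal J$ whose coverage is at least $1-\alpha-o(1)$ uniformly over $\mathcal P_n$. There is $c>0$ such that, for all large $n$ and some law in $\mathcal P_n$, its maximal width exceeds $cn^{-s/(2s+2d)}$ with probability at least $c$.*

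**Remark 3.1.** For $1/(d+2s)<\delta<1/(d+s)$, the array in part (i) makes the interval valid at every fixed point, while the band fails completely.

**Remark 3.2.** Let $2\le s\le4$ and $1/(d+s)<\delta<1/d$. Theorem 2.2 applies along every sequence of laws in $\mathcal P_n$, with (X) supplied by Lemma A.2. The direct band is therefore uniformly valid, with width $O_p(n^{-(1-d\delta)/2}\sqrt{\log n})$. Taking $\delta$ near $1/(d+s)$ matches part (ii) up to an arbitrarily small power of $n$.

## 4 A Generic Limit Theorem for Kernel Sums

### 4.1 The Generic Theorem

The mechanism is not specific to quantiles. Let $W_i$ be arbitrary random elements, and let $X_i\in\mathbb R^d$ and a mark $\varepsilon_i\in[-1,1]$ be functions of $W_i$. Let $K$ be any bounded Borel function supported in the unit ball. Define
$$S(x)=k^{-1/2}\sum_iK_i(x)\varepsilon_i,\qquad V(x)=k^{-1}\sum_iK_i(x)^2\varepsilon_i^2 .$$

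**Assumption (G).** For $q=0,1,2$, the measure $E[\varepsilon_i^q;X_i\in dx\,|\,\mathcal F_i]$ has a density on $\mathcal U$ with Hölder norm of order $s$ at most $L_i$, where $\sum_iEL_i\le M\nu$. Moreover, (S)(ii) holds, and $\inf_{\mathcal J}V$ is bounded away from zero in probability.

For the signs of Section 2, (S) and (X) imply (G).

We compare $S$ with an oversmoothed version of itself. Fix a smooth function $\varphi$ supported in the unit ball, with integral one and with vanishing moments of all positive orders below $s$. For a second bandwidth $b>h$, put $\varphi_b=b^{-d}\varphi(\cdot/b)$ and
$$\bar K_i(x)=\int K\Big(\frac{y-x}h\Big)\varphi_b(X_i-y)\,dy,\qquad\Delta(x)=k^{-1/2}\sum_i\bar K_i(x)\varepsilon_i,\qquad Z=S-\Delta .$$
The bandwidth $b$ appears only in the analysis.

**THEOREM 4.1** *Suppose (G) holds and $1/k$, $h/b$ and $kb^{2s}$ tend to zero.*

*(i) Fix $x_0\in\mathcal J$. Along any subsequence on which $(V,\Delta)(x_0)\Rightarrow(V_\infty,\Delta_\infty)$ in $(0,\infty)\times[-\infty,\infty]$,*
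$$\big(Z/\sqrt V,\ V,\ \Delta\big)(x_0)\Rightarrow(G,V_\infty,\Delta_\infty),$$
*where $G$ is standard normal and independent of $(V_\infty,\Delta_\infty)$.*

*(ii) If $K$ is Lipschitz and the three sequences are polynomially small, then*
$$\sup_t\Big|\Pr\Big(\sup_{\mathcal J}|Z|/\sqrt V\le t\Big)-\Pr\Big(\sup_{\mathcal J}|G_h|\le t\Big)\Big|\to0 .$$

*(iii) If $K$ is orthogonal to all polynomials of degree below $s$, then $S(x_0)/\sqrt{V(x_0)}\Rightarrow N(0,1)$.*

No covariance condition appears in this theorem. To first order, dependence acts only through the smooth quantities $V$ and $\Delta$. Self-normalization removes the first, and second moments control the second.

### 4.2 Applications

The graph is empty in all three examples.

**Example 4.1. (Spatial and Network Data):** Suppose $(X_1,\dots,X_n)$ has density $e^{-H}$ on $\mathbb R^{dn}$. Suppose that, for an integer $s\ge1$, the derivatives of $H$ of orders $1,\dots,s$ in any single $x_i$ are bounded by $M$. The constant need not be small.

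This covers Gibbs fields outside the uniqueness regime. It also covers spatial autoregressions $AX=u$ with i.i.d. logistic or Student innovations, for any invertible $A$ with bounded absolute column sums.

Let $\xi$ be Lipschitz, and let $(U_i)$ be independent of $(X_i)$, with $\Pr(U_i\le0)=p$ and $\Pr(|U_i|\le t)\le Mt$. The joint law of the errors is otherwise unrestricted. Suppose the fraction of covariates in $\mathcal U$ is bounded away from zero in probability.

The density $f_i$ of $X_i$ given the other covariates has bounded logarithmic derivatives and integrates to one. Hence $\|f_i\|_{(s)}\le M$, the densities of pairs are bounded, and $f_i\ge c\Pr(X_i\in\mathcal U|\mathcal F_i)$ on $\mathcal U$ for some $c>0$. Thus (S), (B1) and (C) hold with
$$\nu=n,\qquad\lambda=n^{-1}\sum_{i\ne j}|\mathrm{Cov}(\varepsilon_i,\varepsilon_j)| .$$
For the bandwidths below, (X) follows from Lemma A.1 and Step 1 of the proof of Theorem 4.1(ii). We apply them to $n^{-1}[c\kappa1\{X_i\in\mathcal U\}-h^{-d}K_i(x)^2]$, whose conditional mean is nonpositive.

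With $s=1$, the interval is therefore valid if $nh^d\to\infty$, $nh^{d+2}\to0$ and $\lambda h^d\to0$. With $s=2$ and bounded $\lambda$, the band is valid for $h=n^{-\delta}$ and $1/(d+2)<\delta<1/d$. The signs themselves need not satisfy a central limit theorem.

If the errors also have a joint density of the above form, $s=4$ and $\|\xi\|_{(2)}\le M$, then (B2) holds and the range widens to $1/(d+4)<\delta<1/d$. For $d=1$ this contains the range $1/5<\delta<1/3$ that Fan and Liu use for random samples.

**Example 4.2. (Structural Cointegrating Regression):** Let $(u_t,e_t)$ be a centered stationary Gaussian process. Suppose its auto- and cross-covariances are absolutely summable and its spectral density matrix is everywhere positive definite. Let $q_p$ be the $p$-th quantile of $e_t$, and
$$X_t=u_1+\dots+u_t,\qquad Y_t=\xi(X_t)+e_t-q_p,\qquad\|\xi\|_{(2)}\le M .$$
The errors may be correlated with each other and with all leads and lags of $u_t$.

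The covariance matrix of $(u_t,e_t)_{t\le n}$ has eigenvalues bounded above and away from zero. The same is then true of the $2\times2$ diagonal blocks of the precision matrix of $(X_t,e_t)_{t\le n}$. Hence it is true of the conditional covariance of $(X_t,e_t)$ given $\mathcal F_t$.

So (S) and (B2) hold for every $s$ with $L_t=M\exp(-\mu_t^2/M)$, where $\mu_t=E[X_t|\mathcal F_t]$. Since $\mathrm{Var}(\mu_t)\ge t/M-M$, we have $EL_t\le Mt^{-1/2}$, and $\nu=\sqrt n$.

To verify (C), let $j=i+l$ with $l\geq1$. The covariance matrix of $(X_i,X_j-X_i)$ is at least $\mathrm{diag}(i,l)/M$, so the density of this pair is at most $M/\sqrt{il}$. Its covariances with $(e_i,e_j)$ are bounded. Conditioning on values of $X_i,X_j$ in $\mathcal U$ thus changes the mean and covariance of $(e_i,e_j)$ by $O(1/i+1/l)$.

The expectation of $\varepsilon_i\varepsilon_j$ is a bounded function of these parameters. It is smooth near the point where $e_i,e_j$ are independent with their stationary law, and it vanishes there. Hence
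$$\sum_{i\ne j}\big|E[\varepsilon_i\varepsilon_jg(X_i)g(X_j)]\big|\le M\Big(\int|g|\Big)^2\sum_{i,l\le n}\frac{|\mathrm{Cov}(e_0,e_l)|+1/i+1/l}{\sqrt{il}}\le M\sqrt n\Big(\int|g|\Big)^2 ,$$
and (C) holds with $\lambda=1$.

Finally, $u_t$ is a Gaussian linear process with absolutely summable coefficients and positive long-run variance. For such processes, $n^{-1/2}\sum_tg(X_t)\Rightarrow\Lambda\int g$ for every continuous, compactly supported $g$, where $\Lambda>0$ is a multiple of Brownian local time at zero (Jeganathan, 2004; Wang and Phillips, 2009a). Lemma A.2 then gives (X).

Taking $s=4$, both the interval and the band are asymptotically exact for the structural curve $\xi$ when $h=n^{-\delta}$ and $1/10<\delta<1/2$. No instrument or long-run variance estimate is needed.

**Example 4.3. (Discontinuities):** Let $d=1$. Let $K$ be the difference between the right and left equivalent kernels of a local polynomial fit of degree $\lceil s\rceil-1$. It is orthogonal to polynomials of degree below $s$. The mark may be a bounded outcome, or $\varepsilon_i=1$ for a test of continuity of the covariate density.

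Take (G), which includes smoothness across $x_0$, as the null hypothesis. By Theorem 4.1(iii), the test that rejects when $|S(x_0)|>z\sqrt{V(x_0)}$ has asymptotic size $\alpha$ if $k\to\infty$ and $kh^{2s}\to0$. No bound on covariances is needed, so clustering and common shocks call for no correction.

## 5 Concluding Remarks

When each observation has a smooth density given the rest and the bandwidth is small enough, the validity of direct intervals and bands can be verified from pairs of observations. The admissible bandwidths are determined by the order of that smoothness.

We have not treated the boundary case $h=n^{-1/(d+s)}$ for bands, data-driven bandwidths, or estimated indices. It also remains open whether a comparable theorem holds for the rank-based weights of Fan and Liu when the covariate has no density.

## Appendix A. Technical Proofs for Section 4

All statements are for sufficiently large $n$. We call a random variable *small* if the mean of its absolute value is polynomially small. Multiplication by a power of $\log\nu$ preserves this property.

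**Lemma A.1** *Let $\psi_{it}$, with $t$ in a set of size $J$, be functions of $W_i$ with $|\psi_{it}|\le\bar\psi$. Suppose $E[\psi_{it}|\mathcal F_i]\le m_i$ and $E[\psi_{it}^2|\mathcal F_i]\le w_i$ for all $t$, where $m_i,w_i\ge0$. Then*
$$E\max_t\Big(\sum_i\psi_{it}\Big)^+\le M\Big[\sum_iEm_i+\Big(\log(2J)\sum_iEw_i\Big)^{1/2}+\bar\psi\log(2J)\Big].$$
*If $\psi_{it}\ge0$, the middle term may be omitted. The same statements hold for functions of $(W_i,W_j)$ summed over $i\sim j$, with $\mathcal F_{ij}$ in place of $\mathcal F_i$.*

**Proof.** Split the indices into a bounded number of classes, none of which contains two neighbors. It suffices to treat one class.

Order the class, and let $\mathcal H_i\subset\mathcal F_i$ be generated by the members preceding $i$. Put $\bar m_i=E[m_i|\mathcal H_i]$ and $\bar w_i=E[w_i|\mathcal H_i]$. For $0<\theta\le1/\bar\psi$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
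$$E[e^{\theta\psi_{it}}|\mathcal H_i]\le\exp(\theta\bar m_i+\theta^2\bar w_i).$$
Thus $\exp\sum_i(\theta\psi_{it}-\theta\bar m_i-\theta^2\bar w_i)$ has mean at most one.

Add one index with $\psi\equiv0$, sum over $t$, and apply Jensen's inequality. The expected maximum is at most $\sum Em_i+\theta\sum Ew_i+\log(2J)/\theta$. Optimizing over $\theta$ proves the bound.

For nonnegative functions take $w_i=\bar\psi m_i$. For edges, say that $(i,j)$ conflicts with any edge having an endpoint in $N_i\cup N_j$. This relation is symmetric and has bounded degree, so the same proof applies. **Q.E.D.**

When $|E[\psi_{it}|\mathcal F_i]|\le m_i$, applying the lemma to $\pm\psi_{it}$ bounds absolute values.

Put $\omega=(h/b)^d$ and $\zeta_i(x)=k^{-1/2}(K_i(x)-\bar K_i(x))\varepsilon_i$, so that $Z=\sum_i\zeta_i$. As functions of $X_i$, both $|K_i|$ and $|\bar K_i|$ have integral at most $Mh^d$, and $|\bar K_i|\le M\omega$. Taylor's theorem gives $|\int\varphi(v)a(y+bv)\,dv-a(y)|\le M\|a\|_{(s)}b^s$. Hence, uniformly on $\mathcal J$,
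$$|\zeta_i|\le Mk^{-1/2},\qquad|E[\zeta_i|\mathcal F_i]|\le Mk^{1/2}b^sL_i/\nu,\qquad E[\zeta_i^2|\mathcal F_i]\le ML_i/\nu .\tag{A.1}$$

Let $\mathcal T\subset\mathcal J$ be finite with $\log(2|\mathcal T|)\le k$, and let $Q=\max_{\mathcal T}k^{-1}\sum_i(|K_i|+|\bar K_i|)$. Lemma A.1 gives $EQ\le M$. For $x,x'\in\mathcal T$,
$$\sum_i|\zeta_i(x)|\le k^{1/2}Q,\qquad\Big|\sum_i\zeta_i(x)\zeta_i(x')-\frac1k\sum_i\varepsilon_i^2K_i(x)K_i(x')\Big|\le M\omega Q .\tag{A.2}$$
Also $\sum_{i\sim j}|\zeta_i(x)\zeta_j(x')|\le k^{-1}\sum_{i\sim j}|K_i(x)K_j(x')|+M\omega Q$. So (S)(ii) and the edge version of Lemma A.1 give
$$E\max_{x,x'\in\mathcal T}\sum_{i\sim j}|\zeta_i(x)\zeta_j(x')|\le M\big(h+\omega+k^{-1}\log(2|\mathcal T|)\big).\tag{A.3}$$

**Proof of Theorem 4.1(i).** Take $\mathcal T=\{x_0\}$ and drop the argument $x_0$. Both $V$ and $Z$ are tight, the latter by (A.1) and Lemma A.1.

For $\psi\in C_c^1(\mathbb R^2)$, let $\Psi=\psi(V,\arctan\Delta)$ and
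$$R_t=\exp(\mathrm itZ+t^2V/2)\,\Psi,\qquad\text{so that}\qquad\frac d{dt}ER_t=\mathrm iE[ZR_t]+tE[VR_t].$$
As a function of $(Z,V,\Delta)$, $R_t$ is bounded and Lipschitz, with bounded second derivative in $Z$. These bounds are locally uniform in $t$.

Let $R_t^{(i)}$ be its value when the terms with indices in $N_i$ are deleted from all three sums. It is $\mathcal F_i$-measurable. Each term of $V$ is $O(k^{-1})$ and each term of $\Delta$ is $O(\omega k^{-1/2})$. Therefore
$$\big|R_t-R_t^{(i)}-\mathrm it\zeta_iR_t\big|\le M\Big(k^{-1}+\omega k^{-1/2}+\sum_{j\sim i}|\zeta_j|\Big).$$
By (A.1), $\sum_i|E[\zeta_iR_t^{(i)}]|\le Mk^{1/2}b^s$. Multiply the preceding expansion by $\zeta_i$, sum over $i$, and use (A.2) and (A.3). This gives
$$E[ZR_t]=\mathrm itE[VR_t]+O(k^{1/2}b^s+k^{-1/2}+\omega+h).$$
Hence $\frac d{dt}ER_t\to0$ locally uniformly, and $ER_t-ER_0\to0$.

Now fix $t$ and replace $\psi(v,\cdot)$ by $e^{-t^2v/2}\psi(v,\cdot)$. We obtain
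$$E[e^{\mathrm itZ}\Psi]-E[e^{-t^2V/2}\Psi]\to0 .$$
In every joint limit, the conditional law of $Z$ given $(V_\infty,\Delta_\infty)$ is therefore $N(0,V_\infty)$. **Q.E.D.**

**Proof of Theorem 4.1(ii).**

*Step 1: Discretization.* Let $\mathcal T$ be a minimal $(h/\nu)$-net of $\mathcal J$. Since $h^d\ge1/\nu$, we have $\log(2|\mathcal T|)\le M\log\nu$.

If $x$ moves by at most $h/\nu$, then $K_i$ and $\bar K_i$ change by at most $M\nu^{-1}1\{X_i\in\mathcal U\}$. The expected number of covariates in $\mathcal U$ is at most $M\nu$. So the maximal oscillations of $Z$ and $V$ over such distances are small.

The same holds for $G_h$, by Dudley's entropy bound and $E(G_h(x)-G_h(x'))^2\le M|x-x'|^2/h^2$. Lemma A.1 also gives
$$E\sup_{\mathcal J}|Z|\le M\sqrt{\log\nu}.\tag{A.4}$$
All maxima below are over $\mathcal T$ or $\mathcal T^2$.

*Step 2: Covariances.* As a function of $X_i$, the quantity $K_i(x)K_i(x')-\rho(x,x')K_i(x)^2$ integrates to zero and is supported in a ball of radius $h$. After multiplication by $\varepsilon_i^2/k$, its conditional mean is $O(h^{s\wedge1}L_i/\nu)$ and its conditional second moment is $O(L_i/(k\nu))$. By Lemma A.1 and (A.2),
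$$\max\Big|\sum_i\zeta_i(x)\zeta_i(x')-\rho(x,x')V(x)\Big|\quad\text{is small.}\tag{A.5}$$

*Step 3: Revealing the variance.* The normalizer $V$ depends on every observation. We replace it by one that depends on few.

Let $A_i$ be i.i.d. Bernoulli variables with mean $\theta=k^{-1/2}$, independent of the data, and set
$$\widetilde V(x)=(\theta k)^{-1}\sum_iA_iK_i(x)^2\varepsilon_i^2 .$$
Apply Lemma A.1 to the observations $(W_i,A_i)$. The summands of $\widetilde V-V$ have conditional mean zero, size $O(1/(\theta k))$ and conditional second moment $O(L_i/(\theta k\nu))$. So $\max|\widetilde V-V|$ is small.

Let $I=\{i:A_j=0\text{ for all }j\in N_i\}$, so that $\Pr(i\notin I)\le M\theta$. Apply Lemma A.1 given $A=(A_i)$, and then Jensen's inequality. This shows that $\max|\sum_{i\notin I}\zeta_i|$ and $\max\sum_{i\notin I}\zeta_i^2$ are small.

The event $\mathcal E=\{\min_{\mathcal T}\widetilde V\ge1/\log\nu\}$ has probability tending to one. Define vectors in $\mathbb R^{\mathcal T}$ by
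$$\eta_i(x)=1_{\mathcal E}1\{i\in I\}\,\zeta_i(x)\big/\sqrt{\widetilde V(x)},\qquad\widetilde Z=\sum_i\eta_i .$$
By the preceding bounds and (A.4), $\max|\widetilde Z-Z/\sqrt V|=o_p(1/\log\nu)$.

By (A.5) and symmetry, $\sum_{i\in I}\zeta_i(x)\zeta_i(x')$ is close to both $\rho\widetilde V(x)$ and $\rho\widetilde V(x')$. It is therefore close to $\rho(\widetilde V(x)\widetilde V(x'))^{1/2}$, which lies between them. Thus
$$1_{\mathcal E}\max\Big|\sum_i\eta_i(x)\eta_i(x')-\rho(x,x')\Big|\quad\text{is small.}\tag{A.6}$$
Given $A$, and for $i\in I$, the objects $\widetilde V$, $\mathcal E$ and $\sum_{j\notin N_i}\eta_j$ are all $\mathcal F_i$-measurable.

*Step 4: Gaussian comparison.* Let $\beta=\log^2\nu$. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For $t\in\mathbb R$, define
$$f(y)=\chi\Big(\log\sum_{x\in\mathcal T}2\cosh(\beta y_x)-\beta t\Big).$$
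Then
$$1\{\|y\|_\infty\le t-M/\log\nu\}\le f(y)\le1\{\|y\|_\infty\le t+M/\log\nu\}.\tag{A.7}$$

For $q=1,2,3$ there are functions $H_{x_1\dots x_q}\ge0$ such that
$$\sum_{x_1,\dots,x_q}H_{x_1\dots x_q}(y)\le M\beta^q,\qquad|\partial_{x_1\dots x_q}f(y+w)|\le H_{x_1\dots x_q}(y)\ \text{ if }\|w\|_\infty\le1/\beta .\tag{A.8}$$
To see this, put $\pi_x=\cosh(\beta y_x)/\sum_{x'}\cosh(\beta y_{x'})$. Each derivative is bounded by $M\beta^q$ times a sum over partitions of $\{1,\dots,q\}$. Each term requires equal indices within every block and has one factor $\pi_x$ per block. The weights $\pi_x$ sum to one and change by a factor of at most $e^2$ under the shift $w$.

Let $G=(G_h(x))_{x\in\mathcal T}$ be independent of the data and of $A$. Put $Z_u=\sqrt u\,\widetilde Z+\sqrt{1-u}\,G$. Gaussian integration by parts gives
$$2\frac d{du}E[1_{\mathcal E}f(Z_u)]=u^{-1/2}\sum_iE[\eta_i'\nabla f(Z_u)]-E\Big[1_{\mathcal E}\sum_{x,x'}\rho(x,x')\partial_{xx'}f(Z_u)\Big].\tag{A.9}$$
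With $Z_u^{(i)}=Z_u-\sqrt u\sum_{j\in N_i}\eta_j$, split $\nabla f(Z_u)$ as
$$\nabla f(Z_u^{(i)})+\big[\nabla f(Z_u-\sqrt u\eta_i)-\nabla f(Z_u^{(i)})\big]+\big[\nabla f(Z_u)-\nabla f(Z_u-\sqrt u\eta_i)\big].$$
All shifts are $O(\sqrt{\log\nu/k})$, so (A.8) applies at $y=Z_u$. We bound the contributions of the three parts to (A.9).

For the first part, condition on $A$, $G$ and $\mathcal F_i$. By the measurability noted in Step 3 and by (A.1), its contribution is at most $Mu^{-1/2}\beta\sqrt{\log\nu}\,k^{1/2}b^s$ in absolute value.

The second part contributes at most $M\beta^2E\max\sum_{i\sim j}|\eta_i(x)\eta_j(x')|$. This is polynomially small by (A.3).

The third part contributes $E\sum_i\eta_i'\nabla^2f(Z_u)\eta_i$, plus a remainder bounded by
$$M\beta^3E\max\sum_i|\eta_i(x)|^3\le M\beta^3(\log\nu)^{3/2}k^{-1/2}.$$
By (A.6) and (A.8), the main term cancels the last term of (A.9) up to a polynomially small error.

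Integrating over $u\in(0,1)$ and using $\Pr(\mathcal E)\to1$, we obtain $Ef(\widetilde Z)-Ef(G)\to0$ uniformly in $t$.

*Step 5: Conclusion.* We use Nazarov's inequality (Chernozhukov, Chetverikov, and Kato, 2017, Lemma A.1). For a centered Gaussian vector of dimension $J$ with unit variances, it gives
$$\Pr\big(\big|\|G\|_\infty-t\big|\le a\big)\le Ma\sqrt{\log(2J)}.$$
Perturbations of size $O(1/\log\nu)$ therefore have a vanishing effect on the distribution function. This absorbs the gap in (A.7) and the errors of Steps 1 and 3. It also shows that the conclusion survives the addition of any $o_p(1/\log\nu)$ term to the statistic. **Q.E.D.**

**Proof of Theorem 4.1(iii).** Orthogonality and Taylor's theorem give $|E[K_i\varepsilon_i|\mathcal F_i]|\le ML_ih^{d+s}$. Together with (A.1), this gives $|E[\bar K_i\varepsilon_i|\mathcal F_i]|\le ML_ih^db^s$. By Lemma A.1, $E|\Delta|\le M(k^{1/2}b^s+\sqrt\omega)\to0$. Now apply part (i). **Q.E.D.**

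**Lemma A.2** *Suppose (K) and (S) hold, $h\to0$ and $\log\nu=o(k)$. Suppose the random measure $\nu^{-1}\sum_i\delta_{X_i}$ converges in distribution, in the vague topology on $\mathcal U$, to $f(x)\,dx$, where $f$ may be random and $\inf_{\mathcal U}f>0$ almost surely. Then (X) holds.*

**Proof.** Let $D_a(x)=(\nu a^d)^{-1}\sum_iK((X_i-x)/a)^2$. For a small fixed $a$, each summand of $D_h-D_a$ integrates to zero as a function of $X_i$. Lemma A.1 and the discretization in Step 1 give
$$\limsup_nE\sup_{\mathcal J}|D_h-D_a|\le Ma^{s\wedge1}.$$
By the continuous mapping theorem, $\inf_{\mathcal J}D_a$ converges in distribution to a variable that is at least $\kappa\inf f$. Let $a\to0$. **Q.E.D.**

## Appendix B. Technical Proofs for Section 2

Write $T=(S+B)/\sqrt{V_0}$, where $V_0=p(1-p)k^{-1}\sum_iK_i^2$ and
$$B(x)=k^{-1/2}\sum_iK_i(x)\big[1\{Y_i\le\xi(x)\}-1\{U_i\le0\}\big].$$
Since $\varepsilon_i^2=p(1-p)+(1-2p)\varepsilon_i$,
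$$V-V_0=(1-2p)\big(\kappa k^{-1/2}S+D\big),\qquad D=k^{-1}\sum_i(K_i^2-\kappa K_i)\varepsilon_i .\tag{B.1}$$

**Lemma B.1** *Under the conditions of Theorem 2.1, $B(x_0)$ and $D(x_0)$ tend to zero in probability. Under those of Theorem 2.2, $\sup_{\mathcal J}|B|$ and $\sup_{\mathcal J}|D|$ are small.*

**Proof.** Since $\int(K^2-\kappa K)=0$, the claims for $D$ follow as in Steps 1 and 2 above.

For $B$, note that (B2) implies (B1). Put $d_i=\sup_x[F_i(x,Mh)-F_i(x,-Mh)]$, so that $\sum_iEd_i\le M\nu h$. The bracket in $B$ vanishes on the kernel window unless $-Mh<U_i\le Mh$. Each summand of $B$ thus has conditional second moment at most $Md_i/\nu$, and conditional mean at most $Mk^{1/2}d_i/\nu$ in absolute value.

Under (B2), that mean equals
$$k^{-1/2}h^d\int K(v)\big[F_i(x+hv,\xi(x)-\xi(x+hv))-F_i(x+hv,0)\big]dv .$$
The bracket here is $-hg_i(x,0)\nabla\xi(x)'v+O(L_ih^2)$. The linear term integrates to zero because $K$ is even.

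In either case, Lemma A.1 gives, on any set of $J$ points,
$$E\max|B|\le M\big(k^{1/2}h^r+\sqrt{h\log(2J)}+k^{-1/2}\log(2J)\big).\tag{B.2}$$
With $J=1$ this proves the pointwise claim.

For the uniform claim, let $x'$ be the net point nearest to $x$. If $r=1$, then
$$|B(x)|\le Mk^{-1/2}\sum_i1\{|X_i-x'|\le2h,\ -Mh<U_i\le Mh\},$$
and Lemma A.1 shows that the maximum of the right side is small. If $r=2$, then
$$|B(x)-B(x')|\le Mk^{-1/2}\sum_i1\{|X_i-x'|\le2h\}\big(\nu^{-1}+1\{|Y_i-\xi(x')|\le Mh/\nu\}\big).\tag{B.3}$$
Each term of the sum has conditional mean at most $ML_ih^d/\nu$. By Lemma A.1, the expected maximum of (B.3) is $O(k^{-1/2}\log\nu)$. Combine this with (B.2). **Q.E.D.**

**Proof of Theorem 2.1.** Since $kh^{2s}\to0$, we can choose $b$ with $h/b\to0$ and $kb^{2s}\to0$. Put $\Gamma_n=\Delta/\sqrt V$, evaluated at $x_0$. Every subsequence has a further subsequence as in Theorem 4.1(i), and we work along one.

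(i) We have $S\Rightarrow\sqrt{V_\infty}\,G+\Delta_\infty$ in the extended real line. Pass to an almost sure representation. Where $\Delta_\infty$ is finite, (B.1) and Lemma B.1 give $V-V_0\to0$. Where it is infinite, $T$ diverges with the same sign, because $V_0/V$ is bounded. Hence
$$T\Rightarrow G+\Gamma_\infty,\qquad\Gamma_\infty=\Delta_\infty/\sqrt{V_\infty},$$
with $G$ independent of $\Gamma_\infty$. This proves the coverage formula.

The function $u\mapsto\Phi(z-u)-\Phi(-z-u)$ is continuous on $[-\infty,\infty]$ and attains its maximum $1-\alpha$ only at zero. So the coverage tends to $1-\alpha$ exactly when $\Gamma_n\to0$ in probability, in which case $T\Rightarrow N(0,1)$. The converse is immediate from (2).

(ii) The first condition in (3) gives $EV^2=O(1)$, so $EV\to EV_\infty<\infty$. The second gives $ES^2\le EV+o(1)$. By Fatou's lemma and independence,
$$EV_\infty+E\Delta_\infty^2=E\big(\sqrt{V_\infty}\,G+\Delta_\infty\big)^2\le\liminf ES^2\le EV_\infty .$$
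Thus $\Delta_\infty=0$.

(iii) Assumption (C) gives $E\Delta^2\le M(\omega+\lambda h^d)\to0$. **Q.E.D.**

**Proof of Theorem 2.2.** Take $b=k^{-1/(2s)}\nu^{-c'}$ with $c'>0$. If $c'$ is small enough, (H) implies that
$$kb^{2s},\qquad h^db^{-2d}=(kh^s)^{d/s}\nu^{2dc'},\qquad\lambda h^db^{-d}$$
are polynomially small. So is $h/b$, and Theorem 4.1(ii) applies.

Let $H(y)=\sum_i\varepsilon_i\varphi_b(X_i-y)$. Then $\sup_{\mathcal J}|\Delta|\le k^{-1/2}h^d\sup|H|$, where the last supremum is over the $h$-neighborhood of $\mathcal J$. Cover this neighborhood by at most $Mb^{-d}$ cubes of side $b$. On each cube $\mathcal Q$, the one-dimensional Sobolev inequality, applied in each coordinate, gives
$$\sup_{\mathcal Q}H^2\le Mb^{-d}\sum_{a\in\{0,1\}^d}\int_{\mathcal Q}\big(b^{a_1+\dots+a_d}\partial^aH\big)^2 .$$
By (C), each integrand has mean at most $M\nu(b^{-d}+\lambda)$. Summing over the cubes,
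$$E\sup_{\mathcal J}\Delta^2\le Mh^d\big(b^{-2d}+\lambda b^{-d}\big),$$
so $\sup|\Delta|$ is small.

By (A.4), (B.1) and Lemma B.1, $\sup|V-V_0|$ and $\sup|B|$ are also small. With (X), this gives
$$\sup_{\mathcal J}\big|T-Z/\sqrt V\big|=o_p(1/\log\nu).$$
The coverage event lies between $\{\sup|T|<c_h\}$ and $\{\sup|T|\le c_h\}$. Theorem 4.1(ii) and Step 5 of its proof give the first claim.

For the width, let $u=a\sqrt{\log\nu/k}$ with $a$ fixed. By (4), the variables
$$k^{-1/2}K_i(x)\big[c_0u-1\{\xi(x)<Y_i\le\xi(x)+u\}\big]$$
have nonpositive conditional means. Their conditional second moments are at most $MuL_i/\nu$. By Lemma A.1 and the bracketing used in (B.3), the positive part of their sum is uniformly $o_p(1)$. Using (X),
$$\widehat F(\xi(x)+u|x)-\widehat F(\xi(x)|x)\ge c_0u-o_p(k^{-1/2})$$
uniformly on $\mathcal J$.

On the other hand, $|\widehat F(\xi(x)|x)-p|+c_h\widehat\sigma(x)$ is uniformly $O_p(\sqrt{\log\nu/k})$. For large $a$, the upper endpoint is therefore at most $\xi(x)+u$ for all $x$, with probability arbitrarily near one. The lower endpoint is treated in the same way. **Q.E.D.**

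## Appendix C. Technical Proofs for Section 3

Densities are taken with respect to $P_0^n$, and $E_0$ denotes expectation under it. Put $e(y)=1-2(y+p)$. Then
$$|e|\le1,\qquad E_0e(Y_i)=0,\qquad E_0e(Y_i)^2=1/3,\qquad E_0[e(Y_i)\varepsilon_i]=p(1-p).$$
Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Put $\gamma=\sqrt{p(1-p)/\kappa}$.

For a function $g$ with values in $[0,1]$ and for $t\in[0,1]$, define
$$\Pi_t(g)=\prod_{i=1}^n\big(1-g(X_i)^2+\mathrm it\,g(X_i)e(Y_i)\big).$$
Each factor has squared modulus at most $1-g^2+g^4\le1$, so $|\Pi_t(g)|\le1$.

**Proof of Theorem 3.1.** Here $k=nh^d\to\infty$. Let $g(x)=k^{-1/2}\phi((x-x_0)/h)$, and consider the joint density
$$1+\sum_{l=0}^{q+1}a_l\,\mathrm{Re}\,\Pi_{t_l}(g),\qquad\sum_l|a_l|\le\frac12,\qquad\sum_la_lt_l^j=0\quad(0\le j\le q).$$

Integrating out one observation replaces its factor by a constant that does not depend on $t$. Once at most $q$ observations remain, the product is a polynomial in $t$ of degree at most $q$, and the sum over $l$ vanishes. So the display is a probability density, and any $q$ observations are independent with law $P_0$. Assumption (X) follows from Chebyshev's inequality.

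Given the other observations, the density of $W_i$ is proportional to
$$1+c_1g(x)^2+c_2g(x)e(y),\qquad|c_1|,|c_2|\le1,$$
and the normalizing constant tends to one uniformly. Since $\|g\|_{(s)}\le Mk^{-1/2}h^{-s}\le M$, Assumption (S) holds.

Under $P_0^n$, the pair $(T(x_0),\sum_ig(X_i)e(Y_i))$ converges to a centered Gaussian pair $(G,N)$. Here $\mathrm{Var}\,G=1$, $\mathrm{Var}\,N=\tau^2:=\int\phi^2/3$ and $\mathrm{Cov}(G,N)=\gamma$. A second order expansion of the logarithm gives, jointly,
$$\Pi_t(g)\Rightarrow\exp\Big(-\int\phi^2+\mathrm itN+t^2\tau^2/2\Big).$$
The products are bounded, and $E[e^{\mathrm itN+t^2\tau^2/2}|G]=e^{\mathrm it\gamma G+t^2\gamma^2/2}$. The coverage therefore converges to
$$1-\alpha+e^{-\int\phi^2}\sum_la_l\Theta(t_l),\qquad\Theta(t)=e^{\gamma^2t^2/2}\int_{-z}^z\cos(\gamma ty)\,d\Phi(y).$$

Differentiation and integration by parts give
$$\Theta'(t)=2\gamma\Phi'(z)e^{\gamma^2t^2/2}\sin(\gamma zt).$$
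So $\Theta$ is not a polynomial on $[0,1]$, and some divided difference of order $q+1$ is nonzero. Take its nodes as the $t_l$. Take a small multiple of its coefficients as the $a_l$, with the sign chosen to make $\sum_la_l\Theta(t_l)<0$. **Q.E.D.**

**Proof of Theorem 3.2.** We mix a law that has one large bump with a law that has weak negative correlation everywhere.

Let $w\to0$ with $w\ge n^{-1/(2d+2s)}$. Choose $J\asymp w^{-d}$ disjoint balls of radius $2w$ in $\mathcal J$, with centers $x_j$. Put $g_j(x)=(nw^d)^{-1/2}\phi((x-x_j)/w)$ and
$$\Xi=\sum_jg_j(X_1)g_j(X_2)e(Y_1)e(Y_2).$$

Let $P_-$ have density
$$\prod_j\Big(1+\tfrac14\mathrm{Re}\big[\Pi_1(g_j)-\Pi_0(g_j)\big]\Big).$$
Each factor is at least $1/2$. Given the covariates, the factors involve disjoint sets of responses and each has mean one. So $P_-$ is a probability law with i.i.d. uniform covariates.

Integrate out $Y_3,\dots,Y_n$ and then $X_3,\dots,X_n$. At most one $j$ contributes, and the density of $(W_1,W_2)$ is
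$$1-c_n\Xi,\qquad c_n=\tfrac14\Big(1-n^{-1}\int\phi^2\Big)^{n-2}\to\tfrac14e^{-\int\phi^2}.$$

To define $P_+$, draw an index $j$ and a sign $\sigma$ uniformly. Then draw an i.i.d. sample from the density $1+\sigma t\,g_j(x)e(y)$. Under $P_+$ the density of $(W_1,W_2)$ is $1+(t^2/J)\Xi$.

For $0<\pi\le1/2$, set
$$P=\pi P_-+(1-\pi)P_+,\qquad t^2=\frac{Jc_n\pi}{1-\pi}.$$
The two corrections cancel. Since $P$ is exchangeable, its observations are pairwise independent with law $P_0$. The height of the bump is
$$a=t(nw^d)^{-1/2}\asymp\Big(\frac{\pi}{nw^{2d}}\Big)^{1/2}\le w^s .$$
So the components of $P_+$ are probability densities, with bounded Hölder norms in $x$.

Under $P_-$, the density of $W_i$ given the others is proportional to $1+\sum_j(c_jg_j^2+c_j'g_je)$, with $|c_j|,|c_j'|\le1$. Its Hölder norm is bounded, because the supports are disjoint and $(nw^d)^{-1/2}\le w^s$.

The conditional densities under $P$ are convex combinations of these, and all of them tend to one uniformly. Hence $P$ satisfies (S), and it belongs to $\mathcal P_n$ when $s\ge2$.

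(i) Take $w=\max(h,n^{-1/(2d+2s)})$ and $\pi=1/\log n$. Lemma A.2 gives (X). Under the component $(j,\sigma)$ of $P_+$, we have $E[\varepsilon_i|X_i]=\sigma ap(1-p)$ throughout the kernel window at $x_j$. Thus
$$T(x_j)=\sigma\gamma a\sqrt k\,(1+o_p(1))+O_p(1),\qquad a^2k\asymp\frac{\min\{h^{-d},(hn^{1/(d+s)})^d\}}{\log n}.$$
The last quantity exceeds a positive power of $n$, whereas $c_h=O(\sqrt{\log n})$. So under $P_+$ the band misses the curve $\xi=0$ with probability tending to one. Since $\pi\to0$, the same holds under $P$.

(ii) Take $w=n^{-1/(2d+2s)}$ and $\pi=(1-2\alpha)/2$, so that $a\asymp n^{-s/(2s+2d)}$.

The component $(j,\sigma)$ has its own quantile curve $\xi_{j\sigma}=v-p$, where $v$ solves
$$v+\sigma tg_j(x)\,v(1-v)=p .$$
This curve is a smooth function of $tg_j(x)$. So the component belongs to $\mathcal P_n$, and $|\xi_{j\sigma}(x_j)|\asymp a$.

Now draw the data from $P$. The band covers the zero curve with probability at least $1-\alpha-o(1)$. With probability at least $(1-\pi)(1-\alpha)-o(1)$, the data come from some component $(j,\sigma)$ and the band covers $\xi_{j\sigma}$. Both events occur with probability at least $1-2\alpha-\pi-o(1)=\pi-o(1)$. When they do, the width at $x_j$ is at least $|\xi_{j\sigma}(x_j)|$. **Q.E.D.**
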